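# The Optimal Rate in the Aizenman–Wehr Theorem via Total Variation Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a two-dimensional spin system in a Gaussian random field of strength $\varepsilon$ forgets its boundary condition. For general systems on an $N\times N$ box, the best known bound on the spatially averaged boundary influence is an inverse power of $\log\log N$. Our main result is the bound $O\big((1+\varepsilon^{-1})(\log N)^{-3/4}\big)$. It holds at every temperature for all bounded finite-range interactions, and it is optimal in this class. In particular, the averaged magnetization of the random field Potts model has correlation length at most $\exp(O(\varepsilon^{-4/3}))$, which is sharp at zero temperature. This is the scaling predicted by Ding and Wirth. The proof uses a principle that also appears in generalized total variation minimization: a cluster interacts with the rest of a network only through the capacity of its boundary. We apply it to a random cluster along which the field is resampled. No monotonicity, symmetry or translation invariance is needed.

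## I. Introduction

Impure magnets, spin glasses and networks of learning devices have a common structure. Each node of a graph holds a parameter, which is pulled one way by a random local term and another way by its neighbours. A basic example on the grid $\mathcal V=\{1,\dots,N\}^2$ is the energy

$$\frac12\sum_{\{i,i'\}}\|w_i-w_{i'}\|_1-\varepsilon\sum_{i\in\mathcal V}\langle h_i,w_i\rangle ,\qquad w_i\in S\subset\mathbb R^d. \tag{1}$$

The first sum runs over the edges of $\mathbb Z^2$ that touch $\mathcal V$. The parameters outside $\mathcal V$ are fixed, and the $h_i$ are independent standard Gaussian vectors. Minimizing (1) is an instance of generalized total variation (GTV) minimization [1], with a parameter set $S$ that need not be convex. The choice $S=\{e_1,\dots,e_q\}$ gives the $q$-state random field Potts model, and $q=2$ is the random field Ising model.

Imry and Ma [2] predicted that arbitrarily weak disorder destroys first-order phase transitions in two dimensions. Aizenman and Wehr [3] proved this for a large class of systems: the spatial average of the quantity coupled to the field becomes insensitive to the boundary condition as $N\to\infty$. Their proof gives no rate. Dario, Harel and Peled [4] obtained an inverse power of $\log\log N$, and the correct general rate has remained open.

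Much more is known for the Ising model. Ding and Wirth [5] showed that its boundary influence drops below a fixed level by the length $\exp(O(\varepsilon^{-4/3}))$, and that this is sharp at zero temperature. They asked for the corresponding length in the Potts model and predicted the same scaling. They singled out the upper bound as the difficulty, because their proof depends on the monotonicity of the Ising model.

This paper determines the general rate and derives the predicted Potts scaling for the spatially averaged magnetization. Our argument has a parallel in the analysis of GTV minimization by SarcheshmehPour, Tian, Zhang and Jung [1]. There, the rest of the network acts on a cluster through a flow that is limited by the capacity of the cluster's boundary. Dividing this capacity by the strong convexity of the cluster's loss bounds how far its parameters can move.

Spin systems have no strong convexity, but a form of the capacity bound survives (Section III). The disorder then takes over the role of strong convexity. We construct a cluster with boundary $O(N)$ and a change of the field that preserves its law. Replacing one state by another on this cluster gains an energy of order $\varepsilon N(\log N)^{3/4}$ times the difference of their magnetizations (Section IV).

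### A. Related Work

The closest general result is [4]. Its framework is somewhat wider than ours, since it only bounds the total effect of the boundary condition on the energy. It also treats continuous symmetries up to dimension four, which we do not consider. Our setting contains its main two-dimensional examples, the random field Potts model and the Edwards–Anderson spin glass. We know of no later improvement of its two-dimensional rate.

For the Ising model, the boundary influence eventually decays exponentially [6], [7]. Like [5], these works use monotonicity. In the opposite direction, Ding and Zhuang [8] establish order by transforming the spins and the field together. They extend the lower bound of [5] to low temperatures and prove order for the Potts model in dimension at least three.

The exponent $3/4$ originates in the matching theorem of Leighton and Shor [9]. Finer asymptotics for related variational problems appear in [10], [11]. Our cluster is bounded by a version of the multiscale curves in [9] and [5], and the use of disjoint test regions at different scales is taken from [5]. Exchanging two independent samples on a subset is also a known device; see, e.g., [12].

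The new ingredient is a coupling that makes the cluster independent of the two states being compared, together with an estimate showing that this independence costs only $O(N)$. This replaces monotonicity.

### B. Contribution

- We bound the boundary influence by $O((1+\varepsilon^{-1})(\log N)^{-3/4})$, in expectation and with high probability. The boundary conditions may depend on the field (Theorem 4).
- We show that this bound is optimal jointly in $N$ and in weak disorder $\varepsilon$. The proof uses a vector-valued flow as a primal-dual witness, as in [1] (Theorem 5 and Corollary 6).
- We obtain the correlation length of the averaged Potts magnetization. The constant in the upper bound depends neither on $q$ nor on the temperature (Corollary 7).

### C. Outline

Section II defines the spin systems. Section III states the capacity bound, and Section IV constructs the random cluster. Section V presents the main results. All proofs are in the supplementary material.

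### D. Notation

The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_1,e_2,\dots$, and logarithms are natural. A node is written $i=(x,y)\in\mathbb Z^2$. For a cluster $\mathcal C\subseteq\mathcal V$, we let $|\partial\mathcal C|$ be the number of grid edges between $\mathcal C$ and $\mathcal V\setminus\mathcal C$. Relative entropy is denoted $\mathrm{KL}$.

## II. Problem Formulation

### A. Local Interactions

Spins take values in a compact metric space $S$ with a Borel probability measure $\rho$. Fix an integer range $R\ge1$ and set

$$\mathcal N(i)=\{i':\|i'-i\|_\infty\le R\},\qquad \mathcal V^+=\{i:\mathcal N(i)\cap\mathcal V\ne\emptyset\}.$$

**Assumption 1 (Locality).** Each node $i\in\mathbb Z^2$ carries three continuous functions:

- a local loss $L_i:S\to\mathbb R$;
- an interaction $U_i:S^{\mathcal N(i)}\to[-J,J]$;
- an observable $f_i:S^{\mathcal N(i)}\to\mathbb R^d$ with $\|f_i\|\le1$.

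**Assumption 2 (Disorder).** The vectors $h_i\in\mathbb R^d$, $i\in\mathbb Z^2$, are independent standard Gaussians.

Given $\varepsilon>0$ and a boundary condition $\tau\in S^{\mathbb Z^2\setminus\mathcal V}$, the energy of $w\in S^{\mathcal V}$ is

$$H_h^\tau(w)=\sum_{i\in\mathcal V}L_i(w_i)+\sum_{i\in\mathcal V^+}\big[U_i(w,\tau)-\varepsilon\langle h_i,f_i(w,\tau)\rangle\big]. \tag{2}$$

We call the disorder *on-site* if every $f_i$ depends only on the spin at $i$. In that case the field terms with $i\notin\mathcal V$ do not depend on $w$, and we omit them.

The Potts model has on-site disorder $f_i=w_i$, uniform $\rho$, $L_i=0$, $R=1$ and $J=2$. Its interaction $U_i$ counts the disagreements on the two edges leaving $i$ upwards and to the right. Random-bond Potts models and the Edwards–Anderson model arise when $f_i$ lists the normalized energies of these two edges.

### B. Equilibria

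At temperature $T\in[0,\infty)$, a probability measure $\nu$ on $S^{\mathcal V}$ has free energy

$$G_h^\tau(\nu)=\int H_h^\tau\,d\nu+T\,\mathrm{KL}(\nu\,\|\,\rho^{\mathcal V}),$$

where the last term is absent for $T=0$. A pair $(\tau,\nu)$ is an *equilibrium* for $h$ if $\nu$ minimizes $G_h^\tau$. For $T>0$, this means that $\nu$ is the Gibbs measure. For $T=0$, it means that $\nu$ is supported on minimizers of (2). The local magnetizations of an equilibrium are

$$m_i=\int f_i(w,\tau)\,d\nu(w).$$

We test them against arbitrary deterministic unit vectors $a_i\in\mathbb R^d$, $i\in\mathbb Z^2$. We also fix a reference boundary condition $\tau^0$ and write

$$G_h=G_h^{\tau^0},\qquad F(h)=\min_\nu G_h(\nu).$$

The function $F$ is Lipschitz in $(h_i)_{i\in\mathcal V^+}$, and hence integrable.

## III. The Capacity of a Cluster

### A. The Cut Bound

The *capacity* of node $i$ is $A_i(h)=J$ for on-site disorder and $A_i(h)=J+\varepsilon\|h_i\|$ otherwise. Its expectation is at most

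$$\bar A=\begin{cases}J&\text{for on-site disorder,}\\ J+\varepsilon\sqrt d&\text{otherwise.}\end{cases}$$

For $\mathcal C\subseteq\mathcal V$, let $\mathcal B(\mathcal C)$ consist of the nodes $i\in\mathcal V^+$ for which $\mathcal N(i)$ is contained neither in $\mathcal C$ nor in $\mathcal V\setminus\mathcal C$. For $N\ge2R$, exactly $8RN$ of these neighbourhoods leave $\mathcal V$. Each of the others contains an edge counted by $|\partial\mathcal C|$. Therefore

$$|\mathcal B(\mathcal C)|\le 8RN+(2R+1)^2|\partial\mathcal C|. \tag{3}$$

Given two profiles $\mu^1,\mu^2\in[-1,1]^{\mathcal V}$, let $\mu^{\mathcal C}$ equal $\mu^2$ on $\mathcal C$ and $\mu^1$ on $\mathcal V\setminus\mathcal C$.

**Lemma 1 (Cut Bound).** *Consider two equilibria for the same field $h$, with profiles $\mu_i^1=\langle a_i,m_i^1\rangle$ and $\mu_i^2=\langle a_i,m_i^2\rangle$. Let $z_i$ be real numbers and set $\tilde h_i=h_i+z_ia_i$. Then every $\mathcal C\subseteq\mathcal V$ satisfies*

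$$\varepsilon\sum_{i\in\mathcal V}z_i\mu_i^{\mathcal C}\le F(h)-F(\tilde h)+\sum_{i\in\mathcal B(\mathcal C)}\big(12A_i(h)+2\varepsilon|z_i|\big). \tag{4}$$

*Proof.* See Supplement B.

### B. Interpretations

*Network flows.* In [1], the net demand of a cluster cannot exceed the capacity of its boundary, because it must be carried by a feasible flow. Lemma 1 is a non-convex counterpart of this cut condition. Its proof shows that replacing one equilibrium by another on $\mathcal C$ costs at most a multiple of the boundary capacity, whatever the volume of $\mathcal C$.

*Approximate gradients.* The function $F$ is concave. Inequality (4) says that every glued profile $-\varepsilon\mu^{\mathcal C}$ is an approximate supergradient of $F$ in the directions $a_i$. If $\tilde h$ has the same law as $h$, the term $F(h)-F(\tilde h)$ has mean zero. It remains to choose $\mathcal C$ and $z$ so that the left side is large.

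## IV. A Resampling Method for Growing a Cluster

For $N\ge64$, define

$$k=\Big\lfloor\frac{\log N}{2\log 8}\Big\rfloor,\qquad p=\lceil\sqrt k\,\rceil,\qquad r_j=8^{k-j},\qquad \ell_j=4pr_j\qquad(1\le j\le k).$$

These parameters satisfy $k\ge(\log N)/(4\log8)$, $\ell_1\le N$ and $7r_1\le N$.

For an interval $I=[b,b+\ell_j)$ with $b\in\mathbb Z$, let $I^\circ=\mathbb Z\cap[b+\ell_j/4,\,b+3\ell_j/4)$. Let $\varphi_I$ be the continuous function that vanishes outside $I$, equals $1$ on the middle half of $I$, and is affine on each outer quarter. Its slope is at most $1/(pr_j)$ in absolute value.

> **Algorithm 1: Random Cluster and Resampled Field**
>
> **Input:** a scalar field $g=(g_i)_{i\in\mathbb Z^2}$.
>
> **Initialize:** draw $x_0\in\{0,\dots,\ell_1-1\}$, $y_0\in[-2N,2N]$ and $\theta\in[0,1]$ uniformly and independently. Set $\gamma_0(x)=y_0+\theta x$.
>
> **For** $j=1,\dots,k$:
>
> 1. Let $\mathcal I_j$ be the set of intervals $x_0+[m\ell_j,(m+1)\ell_j)$, $m\in\mathbb Z$, that meet $[1,N]$.
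> 2. For $I\in\mathcal I_j$, set $P_I=\{(x,y)\in\mathbb Z^2:x\in I^\circ,\ 0\le y-\gamma_{j-1}(x)<r_j\}$ and $Q_I=P_I+(0,3r_j)$.
> 3. Define the probe $\chi_I=(\mathbf 1_{P_I}-\mathbf 1_{Q_I})/(2r_j\sqrt p)$.
> 4. Draw fresh independent standard Gaussians $\xi_I$, $I\in\mathcal I_j$.
> 5. Set $\gamma_j=\gamma_{j-1}+2r_j\sum_{I\in\mathcal I_j}\operatorname{sign}(\xi_I)\,\varphi_I$.
>
> **Output:** $\mathcal C=\{(x,y)\in\mathcal V:y<\gamma_k(x)\}$ and $z=\sum_{j}\sum_{I\in\mathcal I_j}\big(\xi_I-\langle g,\chi_I\rangle\big)\chi_I$.

The cluster depends only on the internal variables $x_0,y_0,\theta,\xi$. The field $g+z$ is obtained from $g$ by replacing its coordinate along each probe $\chi_I$ with $\xi_I$. Thus $\mathcal C$ is independent of the old field but strongly correlated with the new one.

**Lemma 2 (Random Cluster).** *Let $g$ have independent standard Gaussian entries, and let $\mu^1,\mu^2\in[-1,1]^{\mathcal V}$ be random profiles that may depend on $g$. Run Algorithm 1 with internal variables independent of $(g,\mu^1,\mu^2)$. Then:*

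*(a) $g+z$ has the same law as $g$;*

*(b) $\mathbb E|\partial\mathcal C|\le5N$, and $\mathbb E\big[|z_i|\,\big|\,\mathcal C\big]\le1$ for every $i$;*

*(c) the glued profile satisfies*

$$\mathbb E\sum_{i\in\mathcal V}z_i\mu_i^{\mathcal C}\ \ge\ \frac{k}{16N\sqrt{2\pi p}}\sum_{i\in\mathcal V}\mathbb E\big[\mu_i^2-\mu_i^1\big]-10N. \tag{5}$$

*Proof.* See Supplement C.

The choice $p\approx\sqrt k$ keeps the expected length of the curve at $O(N)$, and it makes $k/\sqrt p$ of order $(\log N)^{3/4}$. The term $10N$ accounts for the dependence of the profiles on the discarded coordinates of $g$. The random slope $\theta$ and the negative parts $Q_I$ of the probes are what keep this term free of logarithms.

## V. When Is the Boundary Forgotten?

We measure the effect of the boundary by the largest change it can cause in the averaged magnetization.

**Definition 3 (Boundary Influence).** The boundary influence is

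$$\Phi(h)=\max\ \frac1{N^2}\sum_{i\in\mathcal V}\langle a_i,m_i^2-m_i^1\rangle\ \in[0,2],$$

where the maximum runs over all pairs of equilibria for $h$, with arbitrary boundary conditions.

**Theorem 4.** *Under Assumptions 1 and 2, there is a constant $K$ depending only on $R$ such that, for all $N\ge3$, $\varepsilon>0$ and $T\ge0$,*

$$\mathbb E\,\Phi\le\frac{K\,(1+\bar A/\varepsilon)}{(\log N)^{3/4}}. \tag{6}$$

*Moreover, $\Phi$ exceeds the right side of (6) with probability at most $\exp\big(-N/(4(\log N)^{3/2})\big)$.*

*Proof.* See Supplement A.

The quantity considered in [4] is the largest value of $\|N^{-2}\sum_i(m_i^2-m_i^1)\|$. It is at most the sum of the $d$ influences obtained with $a_i\equiv e_1,\dots,a_i\equiv e_d$. Hence it also decays at the rate $(\log N)^{-3/4}$.

For the converse, we show that all nodes are pooled into one cluster when $\varepsilon(\log N)^{3/4}$ is small. The next result combines the witness technique of [1] with an estimate from [5], where the Ising case is proved.

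**Theorem 5 (Flow Witness).** *There is an absolute constant $c_0>0$ with the following property. Let $S\subset\mathbb R^d$, $N\ge3$ and $\varepsilon(\log N)^{3/4}\le c_0$. With probability at least $1-2d\exp(-1/(128\varepsilon^2))$, for every $s\in S$ the constant configuration $s$ is the unique minimizer of (1) with boundary condition $\tau\equiv s$.*

**Corollary 6 (Optimality).** *There is an absolute constant $c>0$ such that the following holds at $T=0$. Both systems below are translation invariant, with $R=1$ and on-site disorder.*

- *For all $N\ge3$ and $0<\varepsilon\le J$, some two-state system has*
$$\mathbb E\,\Phi\ge c\min\Big\{1,\frac{J}{\varepsilon(\log N)^{3/4}}\Big\}.$$
- *There is a single system, with $J=2$ and $\varepsilon=1$, for which $\mathbb E\,\Phi\ge c\,(\log N)^{-3/4}(\log\log N)^{-2}$ for all $N\ge16$.*

The first statement matches the minimum of (6) and the trivial bound $\Phi\le2$, up to a constant factor. The second shows that the exponent $3/4$ cannot be increased even if the constant may depend on the system.

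We now turn to the Potts model with boundary condition $\tau\equiv e_1$. Let $\pi_i$ be the probability, averaged over the field, that $w_i=e_1$. This is well defined at $T=0$, since the minimizer is almost surely unique. The averaged magnetization and its correlation length are

$$M_N=\frac1{N^2}\sum_{i\in\mathcal V}\Big|\pi_i-\frac1q\Big|,\qquad N_\delta=\min\{N\ge3:M_N\le\delta\}.$$

**Corollary 7 (Potts Model).** *There are absolute constants $K,c>0$ such that, for all $q\ge2$, $0<\varepsilon\le1$ and $N\ge3$:*

- *at every temperature, $M_N\le K/(\varepsilon(\log N)^{3/4})$;*
- *at $T=0$, if $N\le\exp(c\,\varepsilon^{-4/3})$, then $M_N\ge1-1/q-2q\exp(-1/(128\varepsilon^2))$.*

*Hence $\log N_\delta=O((\delta\varepsilon)^{-4/3})$ for $0<\delta<1$, uniformly in $q$ and $T$. For $T=0$, fixed $q$ and fixed $\delta\in(0,1-1/q)$, we have $\log N_\delta=\Theta(\varepsilon^{-4/3})$ as $\varepsilon\to0$.*

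*Proof of Theorem 5 and Corollaries 6 and 7.* See Supplement D.

Our definition of the correlation length differs from that of [5] in one respect: [5] measures the magnetization at the centre of the box. For $q=2$, monotonicity converts our averaged upper bound into theirs. For $q\ge3$, we obtain $|\pi_i-1/q|\le\delta$ at all but a fraction $\delta$ of the nodes once $M_N\le\delta^2$. We do not obtain a bound at a prescribed node.

## VI. Conclusion

We have determined the worst-case rate at which Gaussian disorder removes the influence of the boundary in two-dimensional finite-range systems. The length $\exp(O(\varepsilon^{-4/3}))$, previously established for the Ising model, suffices for all of them. The argument compares the capacity of one random cluster with the energy gained by resampling the field along its boundary. Bounds at a prescribed node and non-Gaussian disorder are not covered. It would also be interesting to know whether every fixed system with finitely many spin values has a faster rate.

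## Supplementary Material

### A. Proof of Theorem 4

Since $\Phi\le2$, we may enlarge $K$ and assume that $N$ exceeds any given constant depending on $R$.

We first choose the two equilibria measurably. The pairs $(\tau,\nu)$ form a compact metrizable space under the product and weak topologies. The set of triples $(h,\tau,\nu)$ with $(\tau,\nu)$ an equilibrium for $h$ is closed, and the objective in Definition 3 is continuous. By the measurable maximum theorem [13, Ch. 18], the maximum is attained by a pair of equilibria that is a Borel function of $h$. Their profiles satisfy

$$\sum_{i\in\mathcal V}(\mu_i^2-\mu_i^1)=N^2\Phi(h).$$

Run Algorithm 1 on $g_i=\langle a_i,h_i\rangle$, with internal variables independent of $h$. The components $h_i-g_ia_i$ are independent of $g$ and of the internal variables. By Lemma 2(a), the field $\tilde h_i=h_i+z_ia_i$ therefore has the same law as $h$, so that $\mathbb EF(\tilde h)=\mathbb EF(h)$.

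Now take expectations in (4). Since $\mathcal C$ is independent of $h$, Lemma 2(b) and (3) give

$$\varepsilon\,\mathbb E\sum_{i\in\mathcal V}z_i\mu_i^{\mathcal C}\le(12\bar A+2\varepsilon)\,\mathbb E|\mathcal B(\mathcal C)|\le(12\bar A+2\varepsilon)K_RN,$$

where $K_R=8R+5(2R+1)^2$. Combining this with (5) yields

$$\frac{k}{16\sqrt{2\pi p}}\;\mathbb E\,\Phi\le10+K_R\Big(\frac{12\bar A}{\varepsilon}+2\Big).$$

Since $p\le2\sqrt k$ and $k\ge(\log N)/(4\log8)$, this proves (6).

For the tail bound, let $n=\lfloor\sqrt N\rfloor$. Place $M=\lfloor N/(n+2R)\rfloor^2$ squares of side $n$ in $\mathcal V$, separated by corridors of width $2R$. For large $N$ we have $M\ge N/2$, and only $O_R(N^{3/2})$ nodes are uncovered. The boundary influences $\Phi_1,\dots,\Phi_M$ of these squares depend on disjoint sets of field variables, so they are independent. Each satisfies (6) with $n$ in place of $N$.

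Conditioning an equilibrium on the spins outside one square gives an equilibrium for that square. This holds at $T=0$ as well, since a minimizer restricts to a minimizer. Thus square $l$ contributes at most $n^2\Phi_l$ to the sum in Definition 3, and

$$\Phi\le\frac1M\sum_{l=1}^M\Phi_l+O_R(N^{-1/2}).$$

By Hoeffding's inequality, the average exceeds its mean by $t$ with probability at most $e^{-Mt^2/2}$. Taking $t=(\log N)^{-3/4}$ and enlarging $K$ completes the proof. ∎

### B. Proof of Lemma 1

Write $\mathcal B=\mathcal B(\mathcal C)$ and $A=\sum_{i\in\mathcal B}A_i(h)$. The energy (2) consists of single-spin terms on $\mathcal V$ and one coupling term for each $i\in\mathcal V^+$. The coupling term depends only on the spins in $\mathcal N(i)$ and is bounded in absolute value by $A_i(h)$. For on-site disorder, we count the field among the single-spin terms.

A change of boundary condition affects only coupling terms with $i\in\mathcal B$. Hence $|H_h^\tau-H_h^{\tau^0}|\le2A$ for every $\tau$. The two equilibrium measures $\nu^1,\nu^2$ therefore satisfy

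$$G_h(\nu^1)\le F(h)+4A,\qquad G_h(\nu^2)\le F(h)+4A. \tag{7}$$

Draw $w^1\sim\nu^1$ and $w^2\sim\nu^2$ independently, and exchange their values on $\mathcal C$. Let $\nu$ be the law of the configuration that equals $w^2$ on $\mathcal C$ and $w^1$ elsewhere. Let $\nu'$ be the law of the other configuration.

The exchange is a bijection that preserves $\rho^{\mathcal V}\otimes\rho^{\mathcal V}$. Moreover, the relative entropy of a joint law with respect to a product measure is at least the sum of the relative entropies of its marginals. Consequently,

$$\mathrm{KL}(\nu\|\rho^{\mathcal V})+\mathrm{KL}(\nu'\|\rho^{\mathcal V})\le\mathrm{KL}(\nu^1\|\rho^{\mathcal V})+\mathrm{KL}(\nu^2\|\rho^{\mathcal V}).$$

In the sum of the two energies, the exchange merely permutes the single-spin terms and the coupling terms with $i\notin\mathcal B$. The remaining terms change the sum by at most $4A$. Thus

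$$G_h(\nu)+G_h(\nu')\le G_h(\nu^1)+G_h(\nu^2)+4A.$$

Using (7) and $G_h(\nu')\ge F(h)$, we get $G_h(\nu)\le F(h)+12A$.

Finally, use $\nu$ as a competitor for the field $\tilde h$:

$$F(\tilde h)\le G_{\tilde h}(\nu)\le F(h)+12A-\varepsilon\sum_iz_i\int\langle a_i,f_i(w,\tau^0)\rangle\,d\nu(w).$$

The sum runs over the field terms present in (2). If $i\notin\mathcal B$, then $\mathcal N(i)$ lies in $\mathcal C$ or in $\mathcal V\setminus\mathcal C$, and the integral equals $\mu_i^{\mathcal C}$. If $i\in\mathcal B$, the integral differs from $\mu_i^{\mathcal C}$ by at most $2$, where we set $\mu_i^{\mathcal C}=0$ outside $\mathcal V$. This gives (4). ∎

### C. Proof of Lemma 2

*Geometry of the probes.* For $I\in\mathcal I_j$, each of the $2pr_j$ columns in $I^\circ$ contains exactly $r_j$ nodes of $P_I$. Hence $|P_I|=|Q_I|=2pr_j^2$ and $\|\chi_I\|=1$.

Fix $x\in I^\circ$, so that $\gamma_j(x)=\gamma_{j-1}(x)+2r_j\operatorname{sign}(\xi_I)$. In column $x$, the nodes of $P_I$ lie at least $r_j$ below $\gamma_j(x)$ if $\xi_I>0$, and at least $r_j$ above it if $\xi_I<0$. The nodes of $Q_I$ always lie at least $r_j$ above it.

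In the same column, the point $\gamma_k(x)$ and the nodes of all later probes lie within $4\sum_{l>j}r_l<r_j$ of $\gamma_j(x)$. Probes of the same level occupy different columns. Therefore all probes have disjoint supports and are orthonormal. Moreover,

$$Q_I\cap\mathcal C=\emptyset,\qquad P_I\cap\mathcal C=\begin{cases}P_I\cap\mathcal V&\text{if }\xi_I>0,\\ \emptyset&\text{if }\xi_I<0.\end{cases} \tag{8}$$

*Part (a).* Condition on $x_0,y_0,\theta$, and number the finitely many intervals $1,\dots,M$ in order of increasing level. Then $\chi_m$ is a function of $\xi_1,\dots,\xi_{m-1}$. Set

$$g^{(m)}=g+\sum_{l>m}\big(\xi_l-\langle g,\chi_l\rangle\big)\chi_l .$$

We show by downward induction that, given $\xi_1,\dots,\xi_m$, the field $g^{(m)}$ is standard Gaussian. This holds for $m=M$. By orthogonality of the probes,

$$g^{(m-1)}=g^{(m)}+\big(\xi_m-\langle g^{(m)},\chi_m\rangle\big)\chi_m .$$

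Given $\xi_1,\dots,\xi_{m-1}$, the unit vector $\chi_m$ is fixed. By the induction hypothesis, $g^{(m)}$ and $\xi_m$ are then independent and standard Gaussian. Replacing the coordinate along a fixed unit vector by an independent standard Gaussian preserves the law of the field. This completes the induction, and $g^{(0)}=g+z$.

*Part (b).* The boundary of $\mathcal C$ has at most one vertical edge per column. Between columns $x$ and $x+1$, it has at most $1+|\gamma_k(x+1)-\gamma_k(x)|$ edges. Given $x_0$, this increment of $\gamma_k$ equals $\theta$ plus $k$ independent centred terms, each of absolute value at most $2/p$. Its expected absolute value is thus at most $1+2\sqrt k/p\le3$. Hence $\mathbb E|\partial\mathcal C|\le5N$.

Next, condition on $x_0,y_0,\theta$ and the signs of all $\xi_I$. This determines $\mathcal C$ and all probes. At most one probe is nonzero at $i$, and its value there is at most $1/2$ in absolute value. Both $|\xi_I|$ and $|\langle g,\chi_I\rangle|$ have conditional mean at most $1$. Therefore $\mathbb E[|z_i|\mid\mathcal C]\le1$.

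*Part (c).* Fix $i=(x,y)\in\mathcal V$ and a level $j$, and set $Y=y-\gamma_{j-1}(x)$. We have $|y-\theta x|\le N$ and $|\gamma_{j-1}-\gamma_0|\le3r_1$. Since $7r_1\le N$, every value $Y\in[0,4r_j)$ corresponds to some $y_0\in[-2N,2N]$. Thus, given $x_0$ and $\xi$,

$$(\theta,Y)\ \text{has constant density}\ \frac1{4N}\ \text{on}\ [0,1]\times[0,4r_j). \tag{9}$$

The column $x$ lies in the middle half of its level-$j$ interval with probability $1/2$. Hence

$$\mathbb P\Big(i\in\bigcup_{I\in\mathcal I_j}P_I\Big)=\frac{r_j}{8N}. \tag{10}$$

Extend all profiles by zero outside $\mathcal V$. By (8), every $I\in\mathcal I_j$ satisfies

$$\langle\mu^{\mathcal C},\chi_I\rangle=\langle\mu^1,\chi_I\rangle+\frac{\mathbf 1\{\xi_I>0\}}{2r_j\sqrt p}\sum_{i\in P_I}(\mu_i^2-\mu_i^1). \tag{11}$$

The left side of (5) equals $E_1-E_2$, where

$$E_1=\mathbb E\sum_I\xi_I\langle\mu^{\mathcal C},\chi_I\rangle,\qquad E_2=\mathbb E\sum_I\langle g,\chi_I\rangle\langle\mu^{\mathcal C},\chi_I\rangle .$$

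The variable $\xi_I$ is independent of $(P_I,g,\mu^1,\mu^2)$. It has mean zero, and $\mathbb E[\xi_I\mathbf 1\{\xi_I>0\}]=1/\sqrt{2\pi}$. Also, the probes are independent of $(g,\mu^1,\mu^2)$. From (10) and (11),

$$E_1=\frac1{\sqrt{2\pi}}\sum_{j=1}^k\frac1{2r_j\sqrt p}\cdot\frac{r_j}{8N}\sum_{i\in\mathcal V}\mathbb E[\mu_i^2-\mu_i^1].$$

This is the first term on the right side of (5).

To bound $E_2$, define for $i\in\mathcal V$ the deterministic, finitely supported vectors

$$v_i^P=\sum_{j=1}^k\mathbb E\sum_{I\in\mathcal I_j}\frac{\mathbf 1\{i\in P_I\}}{2r_j\sqrt p}\,\chi_I,\qquad v_i^Q=\sum_{j=1}^k\mathbb E\sum_{I\in\mathcal I_j}\frac{\mathbf 1\{i\in Q_I\}}{2r_j\sqrt p}\,\chi_I. \tag{12}$$

Insert (11) into $E_2$ and average over the internal variables. The indicator in (11) contributes a factor $1/2$, so

$$E_2=\sum_{i\in\mathcal V}\mathbb E\Big[\frac{\mu_i^1+\mu_i^2}{2}\,\langle g,v_i^P\rangle-\mu_i^1\,\langle g,v_i^Q\rangle\Big].$$

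The profiles are bounded by $1$, and $\mathbb E|\langle g,v\rangle|\le\|v\|$ for deterministic $v$. Therefore $|E_2|\le\sum_{i\in\mathcal V}(\|v_i^P\|+\|v_i^Q\|)$. By Lemma 8 below, this is at most $10N$. ∎

**Lemma 8 (Averaged Probes).** *For every $i\in\mathcal V$, both vectors in (12) have norm at most $5/N$.*

*Proof.* Fix $i=(x,y)$, a level $j$ and an integer $t$. Write $r=r_j$ and $\psi=\mathbf 1_{[0,r)}-\mathbf 1_{[3r,4r)}$. We estimate the level-$j$ term of $v_i^P$ on column $x+t$.

Condition on $x_0$ and $\xi$. The term vanishes unless $x$ and $x+t$ lie in the same set $I^\circ$. In that case, $i\in P_I$ means $Y\in[0,r)$. Moreover,

$$y'-\gamma_{j-1}(x+t)=y'-b+Y-\theta t,$$

where $b$ does not depend on $y'$, $y_0$ or $\theta$. By (9), the conditional value of the term at the node $(x+t,y')$ is

$$\frac1{16pr^2N}\int_0^rW(y'-b+Y)\,dY,\qquad W(s)=\int_0^1\psi(s-\theta t)\,d\theta. \tag{13}$$

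For $v_i^Q$, the same formula holds with $Y$ ranging over $[3r,4r)$.

We bound the $\ell_2$ norm of $W$ on an arbitrary translate of $\mathbb Z$ in two ways. First, $\psi$ has norm $\sqrt{2r}$ on every such translate, so $W$ has norm at most $\sqrt{2r}$. Second, the antiderivative $\Psi(s)=\int_{-\infty}^s\psi$ takes values in $[0,r]$ and vanishes outside $(0,4r)$. For $t\ne0$ we have $W(s)=(\Psi(s)-\Psi(s-t))/t$, so $W$ has norm at most $4r^{3/2}/|t|$.

Apply the triangle inequality to (13) and to the average over $x_0$ and $\xi$. On column $x+t$, the level-$j$ term then has norm at most

$$\frac1{4pN}\min\Big\{r_j^{-1/2},\ \frac{r_j^{1/2}}{|t|}\Big\}.$$

The $r_j$ are distinct powers of $8$, and $2/(1-8^{-1/2})<4$. Summing two geometric series shows that either vector in (12) has norm at most $(pN)^{-1}\max\{1,|t|\}^{-1/2}$ on this column.

Columns with $|t|>N$ vanish, because $\ell_1\le N$. The squared norm of either vector is therefore at most

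$$\frac{1}{p^2N^2}\Big(1+2\sum_{t=1}^N\frac1t\Big)\le\frac{3\log N}{kN^2}\le\frac{12\log8}{N^2}<\frac{25}{N^2}.$$

Here we used $p^2\ge k$ and $\log N\ge3$. ∎

### D. Proofs of Theorem 5 and the Corollaries

*Proof of Theorem 5.* For $\mathcal A\subseteq\mathcal V$, let $\operatorname{cut}(\mathcal A)$ count the edges of $\mathbb Z^2$ with exactly one endpoint in $\mathcal A$. We use two published results.

The first is [5, Prop. 2.2 and Eq. (11)]. There is an absolute constant $K_1$ such that, for independent standard Gaussians $g_i$ and any $t>0$, with probability at least $1-2e^{-t^2/2}$,

$$\Big|\sum_{i\in\mathcal A}g_i\Big|\le\big(K_1(\log N)^{3/4}+t\big)\operatorname{cut}(\mathcal A) \tag{14}$$

for all connected $\mathcal A\subseteq\mathcal V$. Summing over components extends (14) to all subsets.

The second is the feasible distribution theorem [14]. On a finite graph, scalar demands with sum zero are the divergence of a flow within given edge capacities if and only if the net demand of every node set is at most the capacity of its boundary.

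Set $c_0=1/(8K_1)$ and apply (14) to each coordinate of $h$, with $t=1/(8\varepsilon)$. With the stated probability,

$$\Big\|\sum_{i\in\mathcal A}\varepsilon h_i\Big\|_\infty\le\frac14\operatorname{cut}(\mathcal A)\qquad\text{for all }\mathcal A\subseteq\mathcal V.$$

Merge the nodes outside $\mathcal V$ into a root that absorbs the total demand, and orient each edge $e$ from $e_+$ to $e_-$. The feasible distribution theorem gives one scalar flow per coordinate. Together they form a vector-valued flow $u_e$ with $\|u_e\|_\infty\le1/4$ and net outflow $\varepsilon h_i$ at every $i\in\mathcal V$.

If $w$ equals $s$ outside $\mathcal V$, summation by parts gives

$$\varepsilon\sum_{i\in\mathcal V}\langle h_i,w_i-s\rangle=\sum_e\langle u_e,w_{e_+}-w_{e_-}\rangle\le\frac14\sum_e\|w_{e_+}-w_{e_-}\|_1 .$$

Thus the energy (1) of $w$ exceeds that of the constant configuration by at least $\frac14\sum_e\|w_{e_+}-w_{e_-}\|_1$. This is positive unless $w\equiv s$. ∎

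*Proof of Corollary 6.* Let $c_1=\min\{c_0,1/20\}$. Consider the two-state Potts model with a field strength $\varepsilon'\le c_1(\log N)^{-3/4}$. By Theorem 5, with probability at least $1-4e^{-400/128}>1/2$, both constant boundary conditions have constant minimizers. We take $a_i\equiv e_1$ throughout.

For the first statement, multiply the Potts interaction by $J/2$ and let $f_i=t\,w_i$, where

$$t=\min\Big\{1,\frac{c_1J}{2\varepsilon(\log N)^{3/4}}\Big\}.$$

The minimizers are those of the Potts model with $\varepsilon'=2\varepsilon t/J$. Hence $\Phi\ge t$ with probability at least $1/2$.

For the second statement, let $S=\{e_1,e_2\}^{\mathbb N}$, so that a configuration consists of layers $w^1,w^2,\dots$. With $\lambda_l=1/(l(l+1))$, set

$$U_i=\sum_{l\ge1}\lambda_l\,U_i^{\rm Potts}(w^l),\qquad f_i=\sum_{l\ge1}\lambda_l2^{-l}w_i^l .$$

Assumption 1 holds with $J=2$. For $\varepsilon=1$, the energy is minimized layer by layer, and layer $l$ is a Potts model with $\varepsilon'=2^{-l}$.

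Choose the least $l$ with $2^{-l}\le c_1(\log N)^{-3/4}$. Switch the boundary condition from $e_1$ to $e_2$ in this layer, and keep all other layers unchanged. This gives $\Phi\ge\lambda_l2^{-l}$ with probability at least $1/2$. The claim follows because $2^{-l}\ge\frac12c_1(\log N)^{-3/4}$ and $l=O(\log\log N)$. ∎

*Proof of Corollary 7.* By symmetry of the colours, under the boundary condition $e_2$ the field-averaged probability of $w_i=e_1$ is $(1-\pi_i)/(q-1)$. The difference between the boundary conditions $e_1$ and $e_2$ is therefore

$$\pi_i-\frac{1-\pi_i}{q-1}=\frac q{q-1}\Big(\pi_i-\frac1q\Big).$$

Choose $a_i=e_1$ if $\pi_i\ge1/q$, and $a_i=-e_1$ otherwise. These vectors are deterministic, and $M_N\le\mathbb E\,\Phi$. Theorem 4 with $R=1$ and $\bar A=2$ gives the upper bound.

For $T=0$ and $\log N\le(c_0/\varepsilon)^{4/3}$, Theorem 5 gives $\pi_i\ge1-2q\exp(-1/(128\varepsilon^2))$ at every node. This is the lower bound. The statements on $N_\delta$ follow from these two bounds. ∎
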